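# Density Ratio Estimation from Scalar Time Scores: Polynomial Guarantees for Every Distribution of Bits

Claude

*Autonomous unpublished manuscript*

## Abstract

Time score matching estimates a density ratio by regressing one scalar, the time derivative of the log-density along a path from noise to data. Existing general bounds either require accuracy at points that training almost never visits, or lose a factor exponential in the divergence between the endpoints. We show that for quantized data the training loss suffices. Let the data have an arbitrary distribution on $D$ coordinates, each taking $q$ equally spaced values in $[-1,1]$, and use the variance-preserving path with uniform weighting. From any scalar network with excess loss $\mathcal E$, we construct an estimator of the log ratio between the Gaussian-smoothed data and the Gaussian reference. Its mean absolute error on such data is at most $\sqrt\eta+\eta$, where $\eta=C_qD^{4q-11/2}\mathcal E$. The key step recovers the denoiser from the scalar time score, using four evaluations per coordinate when $q=2$. It also shows that the KL divergence between any two distributions of $D$ bits is at most $CD^{5/2}$ times their time score matching loss. An exponent linear in $q$ is necessary: for large fixed $q$ and large $D$, two distributions at constant total variation distance can have loss at most $D^{-cq}$.

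## 1. Introduction

A classifier trained to tell data from Gaussian noise estimates the ratio of their densities (Gutmann & Hyvärinen, 2012). In high dimensions the two classes barely overlap, and this estimator can need exponentially many samples (Lee et al., 2023). To cross this *density chasm*, Rhodes et al. (2020) compared neighbouring distributions along a path. Choi et al. (2022) took the continuous limit, where the object to learn is the time score. Yu et al. (2025) turned its estimation into an ordinary regression, Conditional Time Score Matching (CTSM).

The premise of these methods is that solving the regression well gives a good density ratio. The available theory does not establish this across a chasm. Theorem 4 of Yu et al. (2025) measures the network's error on clean data at all times, whereas training measures it on noisy data. W. Chen et al. (2026) pass from one to the other at the price of a factor $e^L$. Here $L$ is a Lipschitz constant of the log-density in time, so it is at least the KL divergence between the endpoints.

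There is also evidence against the premise. Srivastava et al. (2023) and Yu et al. (2026) show that temporal methods suffer from this mismatch. OuYang et al. (2026) show that time scores can be insensitive to mode weights. Recent methods therefore add spatial supervision (Guth et al., 2025; Yu et al., 2026). Yu et al. (2025) themselves needed one output per coordinate to model images.

We prove that for data on a fixed alphabet of equally spaced levels, the scalar regression already contains the needed information, and we show how to extract it.

First, in Section 3 we recover the denoiser, and hence the Stein score, from a scalar time score network at a single noise level. The network is only assumed accurate in mean square under its training distribution.

Second, in Section 4 we bound the density ratio error and the sampling error by the training loss. For a fixed alphabet the bounds are polynomial in the dimension, and they hold for every distribution on that alphabet. To our knowledge, they are the first such bounds for scalar time scores. We deduce that CTSM is within a polynomial factor of the Cramér–Rao bound for parametric families with polynomially bounded log-probabilities.

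Third, in Section 5 we show that the worst-case ratio of KL divergence to loss is $D^{\Theta(q)}$ for large fixed $q$ and large $D$. The encoding of the data is therefore a decisive design choice. Writing the same data in bits brings the exponent down to at most $5/2$.

## 2. Background

**Data and probability path.** For $q\ge2$, let $\mathcal A_q$ consist of $q$ equally spaced points from $-1$ to $1$. Let $z\sim P$, where $P$ is any distribution on $\mathcal A_q^D$. The variance-preserving path is

$$x_t=tz+\sqrt{1-t^2}\,\xi,\qquad \xi\sim\mathcal N(0,I).\tag{1}$$

We write $p_t$ for the law of $x_t$, and $\varphi_v$ for the density of $\mathcal N(0,vI)$. The path is stopped at a time $T\in[1/2,1)$, so $p_T$ is the data dequantized with Gaussian noise. Our target is

$$r(x)=\log\frac{p_T(x)}{p_0(x)}=\int_0^Ts(x,t)\,dt,\qquad s(x,t)=\partial_t\log p_t(x).\tag{2}$$

**Estimating the time score.** A *network* is any measurable real function $\hat s(x,t)$. Its excess loss is

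$$\mathcal E_T(\hat s)=\int_0^T\mathbb E_{p_t}\big[(\hat s-s)^2\big]\,dt.\tag{3}$$

CTSM regresses on $\partial_t\log p_t(x\mid z)$. With uniform weighting, its objective exceeds its minimum by exactly Eq. 3 (Yu et al., 2025, Theorem 1).

**The limits of direct integration.** Substituting $\hat s$ into Eq. 2 is unsafe even for the simplest data. Let $P$ be the point mass at $(1,\dots,1)$. Add $D$ to the true time score wherever $t\le1/4$ and the average coordinate of $x$ exceeds $3/8$. The excess loss is at most $D^2e^{-D/128}$. Yet the integral is wrong by $D/4$ with $p_T$-probability at least $1-e^{-D/128}$. A guarantee based on the loss alone requires a different use of the network.

**Notation.** Set

$$\kappa_t=\frac t{1-t^2},\qquad \beta_t=\frac{t^2}{1-t^2},\qquad y=\kappa_tx,\qquad \nu=4q-\frac{11}2 .$$

We often index time by the signal-to-noise ratio $\beta$. We couple all times by $\kappa_tx_t=y_{\beta_t}$, where $y_\beta=\beta z+B_\beta$ and $B$ is an independent Brownian motion. The *denoiser* is $m_\beta(y)=\mathbb E[z\mid y_\beta=y]$. It gives the Stein score through $\nabla\log p_t(x)=(t\,m_\beta(y)-x)/(1-t^2)$.

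Constants $c,C$ are absolute, constants $C_q$ depend only on $q$, and all may change between lines. None depends on $P$, $D$ or $T$. In Sections 3 and 4 one can take $C_q=q^{O(q)}$.

## 3. Recovering the Denoiser from the Time Score

### 3.1 Basic Method

**Removing the known part.** Expanding the Gaussian kernel gives

$$p_t(x)=\varphi_{1-t^2}(x)\,Z_\beta(y),\qquad Z_\beta(y)=\sum_zP(z)\,e^{y\cdot z-\beta\|z\|^2/2}.\tag{4}$$

The function $s_0(x,t)=\partial_t\log\varphi_{1-t^2}(x)$ is known. The rest of the time score is carried by

$$R_\beta(y):=\frac{\kappa_t}{\dot\kappa_t}\,(s-s_0)(x,t)=\mathbb E\Big[y\cdot z-\frac{\beta\|z\|^2}{1+t^2}\;\Big|\;y_\beta=y\Big].\tag{5}$$

Define $\hat R_\beta$ from $\hat s$ by the same rescaling.

**Moving one coordinate.** Fix $y$ and a coordinate $i$. Let $\mathcal V$ be the span of the $q$ functions $v\mapsto e^{av}$, $a\in\mathcal A_q$. For a probability vector $\pi$ on $\mathcal A_q$, write $N_\pi(v)=\sum_a\pi_ae^{av}$.

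Adding $v$ to $y_i$ tilts the posterior by $e^{vz_i}$. If $\pi$ is the posterior law of $z_i$ at $y$, then Eq. 5 gives

$$R_\beta(y+v\mathbf e_i)\,N_\pi(v)=v\,N_\pi'(v)+Y(v)\qquad\text{for some }Y\in\mathcal V.\tag{6}$$

All the complexity of the other $D-1$ coordinates is confined to the $q$ coefficients of $Y$. The quantity we want, $m_{\beta,i}(y)=N'_\pi(0)$, appears with an extra factor $v$. A sum of exponentials with boundedly many prescribed exponents cannot imitate this factor.

**The estimator.** Let $n=4q-4$ and $\ell=\min(1,\sqrt\beta)$. Put $h=-\ell/n$ if $y_i\ge0$, and $h=\ell/n$ otherwise, so that we step towards the origin. With $v_j=jh$, solve

$$\min_{\pi,\;Y\in\mathcal V}\ \sum_{j=0}^{n-1}\Big(\hat R_\beta(y+v_j\mathbf e_i)\,N_\pi(v_j)-v_jN'_\pi(v_j)-Y(v_j)\Big)^2,\tag{7}$$

where $\pi$ ranges over probability vectors. This is a convex quadratic program in $2q$ variables. Take its least-norm solution $(\hat\pi,\hat Y)$ and set

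$$\hat m_{\beta,i}(y)=N_{\hat\pi}'(0)\in[-1,1].$$

The whole vector $\hat m_\beta(y)$ costs $(4q-5)D+1$ network evaluations, which can run in parallel.

**Theorem 1 (Recovering the denoiser).** *For every distribution on $\mathcal A_q^D$, every network and every $\beta>0$,*

$$\mathbb E\|\hat m_\beta(y_\beta)-m_\beta(y_\beta)\|^2\le C_q\,D\,\ell^{-(8q-10)}\;\mathbb E\big(\hat R_\beta(y_\beta)-R_\beta(y_\beta)\big)^2.\tag{8}$$

*If $\hat R_\beta=R_\beta$, then $\hat m_\beta=m_\beta$ everywhere. Moreover, for $0<\beta_*\le\min(1,\beta_T)$,*

$$\int_{\beta_*}^{\beta_T}\mathbb E\|\hat m_\beta-m_\beta\|^2\,d\beta\le C_q\,D\,\beta_*^{\,1-\nu}\,\mathcal E_T(\hat s).\tag{9}$$

Appendix B contains the proof. It also shows that the factor $D$ in Eq. 8 cannot be improved.

### 3.2 From the Denoiser to the Density Ratio

Given $x_T=x$, the trajectory $(y_\beta)_{\beta\le\beta_T}$ is a Brownian bridge from $0$ to $\kappa_Tx$. It can be simulated without knowing $P$. When $x\sim p_T$, it has the training distribution at every time.

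Choose a threshold $\beta_*=\beta_{t_*}$ and reset $\hat m_\beta$ to zero for $\beta<\beta_*$. Define

$$\underline r(x)=\log\frac{\varphi_{1-T^2}(x)}{p_0(x)}+\mathbb E\Big[\int_0^{\beta_T}\hat m_\beta\cdot dy_\beta-\frac12\int_0^{\beta_T}\|\hat m_\beta\|^2d\beta\;\Big|\;x_T=x\Big],\tag{10}$$

$$\hat r(x)=\underline r(x)+\mathbb E\Big[\int_0^{t_*}(\hat s-s_0)(x_{t_*},t)\,dt\;\Big|\;x_T=x\Big].\tag{11}$$

Eq. 10 is the variational likelihood of a diffusion model (Song et al., 2021), applied to the recovered denoiser. Eq. 11 adds direct integration over a short initial stretch, on which the distributions still overlap.

To sample, run $dy=\hat m_\beta(y)\,d\beta+dB$ from $0$ up to time $\beta_T$ and divide by $\kappa_T$. We call the resulting law $\hat p_T$.

## 4. Theoretical Guarantees

The results of this section are proved in Appendix C.

**Theorem 2 (Error bounds from the training loss).** *Let $P$ be any distribution on $\mathcal A_q^D$, let $\hat s$ be any network, and let $T\in[1/2,1)$.*

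*(a) With $\beta_*=1/(4D)$,*

$$\mathbb E_{p_T}|\hat r-r|\le\sqrt\eta+\eta,\qquad \eta=C_qD^{\nu}\mathcal E_T(\hat s).$$

*(b) Suppose $\mathcal E_T(\hat s)\le\varepsilon$ with $\varepsilon\in(0,1]$, and take $\beta_*=\varepsilon^{1/\nu}$. Then $p_0e^{\underline r}\le\hat p_T$ almost everywhere, and*

$$\mathrm{KL}(p_T\|\hat p_T)\le\mathbb E_{p_T}[r-\underline r]\le C_q\,D\,\varepsilon^{1/\nu}.$$

For bits, $\nu=5/2$. Part (b) then bounds the error per dimension by $C\varepsilon^{2/5}$, whatever the dimension. Since $p_0e^{\underline r}$ has mass at most one, the resulting bits-per-dimension figure cannot be made optimistic by a normalization error.

The estimators have polynomial cost. Using $N$ Monte Carlo draws adds $O(D(1+\beta_T)/\sqrt N)$ to the error in (a). Running the sampler on a randomly shifted grid of step $\Delta$ adds at most $D\Delta$ to its KL bound. Details are in Appendix C.1.

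When the network is itself the time score of a distribution on the alphabet, the loss dominates the KL divergence linearly.

**Theorem 3 (The loss dominates KL).** *Let $P$ and $\tilde P$ be distributions on $\mathcal A_q^D$. Let $\tilde p_t$ and $\tilde s$ be the path and time score of $\tilde P$. For every $T\in[1/2,1]$,*

$$\mathrm{KL}(p_T\|\tilde p_T)\le C_q\,D^\nu\,\mathcal E_T(\tilde s).$$

*In particular, $\mathrm{KL}(P\|\tilde P)\le CD^{5/2}\mathcal E_1(\tilde s)$ on $\{-1,1\}^D$.*

The time score at one noise level may miss the weights of well-separated modes. Theorem 3 shows that, on a fixed alphabet, the loss integrated over time cannot miss them by more than a polynomial factor.

Yu et al. (2025, Proposition 5) express the asymptotic error of CTSM through a sandwich covariance $H^{-1}GH^{-1}$, without bounding its size. We can now compare this covariance with that of maximum likelihood.

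**Corollary 4 (Statistical efficiency).** *Let $(P_\theta)$ be a smooth family on $\mathcal A_q^D$. Suppose that at the true parameter the Fisher information $\mathcal I$ is nonsingular, and $P_{\theta^*}(z)\ge e^{-A}$ for all $z$. Fit the time score of $P_\theta$ by CTSM, with one draw of $t\sim\mathcal U[0,T]$ and of the noise per data point, where $\beta_T=2(q-1)^2(A+\log 16D)$. Then*

$$H^{-1}GH^{-1}\preceq C_q\,A^8D^{8q-7}\;\mathcal I^{-1}.$$

This covers Ising models with polynomially bounded couplings and fields, on any graph. The statement is statistical: evaluating the model's time score may be expensive.

The guarantees also extend to the binary classifiers used in telescoping methods.

**Corollary 5 (Classifying neighbouring noise levels).** *Let $P$ be any distribution on $\mathcal A_q^D$, and let $0<h\le(1-T)/2$. Let $\hat c(x,t)$ be a predicted probability that $x$ comes from $p_{t+h}$ rather than $p_t$, with balanced classes. Let $\mathcal C$ be its excess logistic loss, integrated over $t\in[0,T]$. Then $\hat s=(4\hat c-2)/h$ satisfies*

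$$\mathcal E_T(\hat s)\le\frac{32\,\mathcal C}{h^2}+\frac{C\,h^2D^4}{(1-T)^8},$$

*and Theorem 2 applies to it.*

## 5. Design Choices

**Choice of alphabet.** The exponent $\nu$ grows linearly with $q$. This growth is inherent in the scalar loss.

**Theorem 6 (The exponent is linear in the alphabet size).** *There are absolute constants $c>0$ and $q_0$ with the following property. For every $q\ge q_0$ and every $D\ge D_0(q)$, there are distributions $P,\tilde P$ on $\mathcal A_q^D$ with $P/3\le\tilde P\le3P$ such that*

$$\mathcal E_1(\tilde s)\le D^{-cq}\qquad\text{and}\qquad\mathrm{TV}(p_T,\tilde p_T)\ge\tfrac14\quad\text{for all }T\in[1/2,1].$$

*Consequently, no procedure that sees only the network can guarantee a mean absolute log-ratio error below $1/12$ from an excess loss of $D^{-cq}$.*

The proof is in Appendix D. Together with Theorem 3 and Pinsker's inequality, it gives, for these $q$ and $D$,

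$$\tfrac18D^{cq}\ \le\ \sup_{P\ne\tilde P}\frac{\mathrm{KL}(P\|\tilde P)}{\mathcal E_1(\tilde s)}\ \le\ C_qD^{4q-11/2},$$

where the supremum is over pairs with finite loss.

Consider $d$ pixels of $b$ bits each, with $b$ a large constant and $d$ large. If each pixel is one coordinate, the worst-case ratio is at least $d^{\,c2^b}/8$. If each bit is one coordinate, the ratio is at most $C(bd)^{5/2}$. The KL divergence itself does not depend on the encoding. T. Chen et al. (2023) introduced the binary encoding for diffusion models as *analog bits*. Our results give a separate reason to use it with time scores.

**Choice of path and weighting.** The proof of Eq. 8 does not use the value of the coefficient of $\|z\|^2$ in Eq. 5. It therefore applies to any Gaussian path $\alpha_tz+\sigma_t\xi$, with $\kappa_t=\alpha_t/\sigma_t^2$ and $\beta_t=\alpha_t^2/\sigma_t^2$, at times when $\kappa_t\dot\kappa_t\ne0$.

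If training uses a weighting $\lambda(t)$, the upper bounds hold with the weighted loss divided by $\min_{[0,T]}\lambda$. For the time score normalization $\lambda(t)=(1-t^2)^2/(1+t^2)$ of Yu et al. (2025), this costs a factor of at most $2(1+\beta_T)^2$.

## 6. Discussion

**Other routes from time scores to Stein scores.** Yu et al. (2025) differentiate the integrated time score in $x$. Yadin et al. (2024) differentiate a noise-level classifier. These identities are exact for the true functions, but the training loss does not control the derivatives they need. Eq. 7 uses only network values, at points whose law is dominated by a constant multiple of the training law. Its linearized least-squares form goes back to Levy (1959), and its analysis uses annihilating polynomials as in Prony's method.

**Connections with diffusion models.** Accurate Stein scores are known to give samplers (S. Chen et al., 2023; Montanari, 2023) and density estimates (Song et al., 2021; Chewi et al., 2025). Theorem 2 uses these arguments once Theorem 1 has supplied the denoiser. What is new is that a scalar regression supplies it.

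**Connections with statistical efficiency.** Chehab et al. (2023) prove benefits of annealing for estimating normalizing constants. Koehler et al. (2023) and Qin & Risteski (2024) derive the efficiency of spatial score matching from functional inequalities. Corollary 4 follows their approach, with Theorem 3 as the inequality.

**Limitations.** The path must start from a Gaussian and be applied directly to data on the alphabet. Our estimators need many more evaluations than direct integration, and we have not tested them numerically. We do not know the optimal exponent for bits. Theorem 6 is asymptotic and worst-case, so it does not by itself explain the behaviour of scalar CTSM on a particular dataset.

## 7. Conclusion

On a fixed alphabet of equally spaced levels, the scalar time score matching loss controls the denoiser, the density ratio and the sampling error, for every data distribution and with polynomial dependence on the dimension. The degree of the polynomial must grow linearly with the number of levels. Since any quantized data can be written in bits, a change of encoding gives the scalar objective a guarantee of fixed degree.

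## References

Bakry, D. and Émery, M. Diffusions hypercontractives. *Séminaire de Probabilités XIX*, 1985.

Chehab, O., Hyvärinen, A., and Risteski, A. Provable benefits of annealing for estimating normalizing constants. *NeurIPS*, 2023.

Chen, S., Chewi, S., Li, J., Li, Y., Salim, A., and Zhang, A. R. Sampling is as easy as learning the score. *ICLR*, 2023.

Chen, T., Zhang, R., and Hinton, G. Analog bits: Generating discrete data using diffusion models with self-conditioning. *ICLR*, 2023.

Chen, W., Li, J., Li, S., Lin, Z., Yang, J., Paisley, J., and Zeng, D. A minimum variance path principle for accurate and stable score-based density ratio estimation. *ICLR*, 2026. arXiv:2602.00834.

Chewi, S., Kalavasis, A., Mehrotra, A., and Montasser, O. DDPM score matching and distribution learning. arXiv:2504.05161, 2025.

Choi, K., Meng, C., Song, Y., and Ermon, S. Density ratio estimation via infinitesimal classification. *AISTATS*, 2022.

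Freud, G. On Markov–Bernstein-type inequalities and their applications. *J. Approx. Theory*, 19, 1977.

Guth, F., Kadkhodaie, Z., and Simoncelli, E. P. Learning normalized image densities via dual score matching. *NeurIPS*, 2025.

Gutmann, M. U. and Hyvärinen, A. Noise-contrastive estimation of unnormalized statistical models, with applications to natural image statistics. *JMLR*, 13, 2012.

Koehler, F., Heckett, A., and Risteski, A. Statistical efficiency of score matching: The view from isoperimetry. *ICLR*, 2023.

Lee, H., Pabbaraju, C., Sevekari, A., and Risteski, A. Pitfalls of Gaussians as a noise distribution in NCE. *ICLR*, 2023.

Levy, E. C. Complex-curve fitting. *IRE Trans. Automatic Control*, 1959.

Montanari, A. Sampling, diffusions, and stochastic localization. arXiv:2305.10690, 2023.

Nelson, E. The free Markoff field. *J. Funct. Anal.*, 12, 1973.

OuYang, R., Grenioux, L., and Hernández-Lobato, J. M. A diffusive classification loss for learning energy-based generative models. *ICML*, 2026. arXiv:2601.21025.

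Qin, Y. and Risteski, A. Fit like you sample: Sample-efficient generalized score matching from fast mixing diffusions. *COLT*, 2024.

Rhodes, B., Xu, K., and Gutmann, M. U. Telescoping density-ratio estimation. *NeurIPS*, 2020.

Sahai, A. and Vadhan, S. A complete problem for statistical zero knowledge. *J. ACM*, 50, 2003.

Song, Y., Durkan, C., Murray, I., and Ermon, S. Maximum likelihood training of score-based diffusion models. *NeurIPS*, 2021.

Srivastava, A., Han, S., Xu, K., Rhodes, B., and Gutmann, M. U. Estimating the density ratio between distributions with high discrepancy using multinomial logistic regression. *TMLR*, 2023.

Wu, Y. and Yang, P. Optimal estimation of Gaussian mixtures via denoised method of moments. *Ann. Statist.*, 48, 2020.

Yadin, S., Elata, N., and Michaeli, T. Classification diffusion models: Revitalizing density ratio estimation. *NeurIPS*, 2024.

Yu, H., Klami, A., Hyvärinen, A., Korba, A., and Chehab, O. Density ratio estimation with conditional probability paths. *ICML*, 2025. arXiv:2502.02300.

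Yu, H., OuYang, R., Kaushik, P., Klami, A., Gutmann, M. U., and Chehab, O. Learning energy-based models from stochastic interpolants using spatiotemporal differences. arXiv:2605.26850, 2026.

# Appendix

## A. Useful Identities

**Conditional time score.** Let $f=\partial_t\log p_t(x\mid z)$. Direct differentiation gives

$$f=s_0+\dot\kappa_t\,x\cdot z-\tfrac12\dot\beta_t\|z\|^2,\qquad\dot\kappa_t=(1+t^2)(1+\beta_t)^2,\qquad\dot\beta_t=2t(1+\beta_t)^2.$$

Eq. 5 follows from $s=\mathbb E[f\mid x_t=x]$. Since $|z_i|\le1$,

$$|f-s_0|\le U_t(x):=2(1+\beta_t)^2(\|x\|_1+D),\qquad\mathbb E[U_t(x_t)^4\mid z]\le C(1+\beta_t)^8D^4.\tag{12}$$

**Rounding.** Let $\hat z$ be the point of $\mathcal A_q^D$ nearest to $y_\beta/\beta$. A Gaussian tail bound in each coordinate gives

$$\Pr(\hat z\ne z)\le2D\exp\big(-\beta/(2(q-1)^2)\big).\tag{13}$$

**Itô's formula.** We have $\partial_\beta Z+\frac12\Delta_y Z=0$ and $\nabla\log Z=m$. Therefore

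$$d\log Z_\beta(y_\beta)=m\cdot dy-\tfrac12\|m\|^2d\beta.$$

The innovation $\bar B_\beta=y_\beta-\int_0^\beta m$ is a Brownian motion in the filtration of $y$. Hence, for any bounded measurable drift $g_\beta(y_\beta)$ and $0\le a\le b$,

$$\int_a^bg\cdot dy-\frac12\int_a^b\|g\|^2d\beta=\log\frac{Z_b(y_b)}{Z_a(y_a)}+\int_a^b(g-m)\cdot d\bar B-\frac12\int_a^b\|g-m\|^2d\beta.\tag{14}$$

## B. Proof of Theorem 1

The sums of two elements of $\mathcal A_q$ are the numbers $b_k=-2+2k/(q-1)$ for $0\le k\le K$, where $K=2q-2$. Recall that $n=4q-4$.

**Lemma 7 (Extracting the coefficient of $v$).** *Let $F(v)=\sum_{k=0}^K(u_k+w_kv)e^{b_kv}$ with $w_0=w_K=0$. If $0<|h|\le1/4$, then*

$$\sum_k|w_k|\le4\Big(\frac{3(q-1)}{|h|}\Big)^{n-1}\max_{0\le j<n}|F(jh)|.$$

*Proof.* The numbers $\chi_k=e^{b_kh}$ lie in $[1/2,2]$, and any two differ by at least $|h|/(q-1)$. For $0<k<K$, define

$$Q_k(\chi)=(\chi-\chi_0)(\chi-\chi_K)(\chi-\chi_k)\prod_{0<l<K,\ l\ne k}(\chi-\chi_l)^2=\sum_{j=0}^{n-1}c_j\chi^j.$$

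Its degree is $2K-1=n-1$, and $\sum_j|c_j|\le3^{n-1}$. Moreover,

$$\sum_jc_jF(jh)=\sum_l\big(u_lQ_k(\chi_l)+w_lh\chi_lQ_k'(\chi_l)\big)=w_kh\chi_kQ'_k(\chi_k).$$

The number $Q_k'(\chi_k)$ is a product of $n-2$ differences. Thus

$$|w_k|\le\frac2{|h|}\Big(\frac{q-1}{|h|}\Big)^{n-2}3^{n-1}\max_j|F(jh)|.$$

Summing over the fewer than $2(q-1)$ values of $k$ proves the lemma. ∎

**Pointwise error.** Fix $y$ and $i$, and let $d_j=(\hat R_\beta-R_\beta)(y+v_j\mathbf e_i)$. Let $(\pi,Y)$ be the true pair from Eq. 6. Write $N=N_\pi$ and $\hat N=N_{\hat\pi}$. Both lie in $(0,e]$ at every $v_j$, since $|v_j|\le1$.

Let $\gamma_j$ and $\hat\gamma_j$ be the residuals in Eq. 7 of the true and fitted pairs. Eq. 6 gives $\gamma_j=d_jN(v_j)$. By optimality,

$$\|\hat\gamma\|_2\le\|\gamma\|_2\le e\|d\|_2.$$

The network values cancel in the combination

$$\gamma_j\hat N(v_j)-\hat\gamma_jN(v_j)=F(v_j),\qquad F(v)=vW(v)+(\hat YN-Y\hat N)(v),$$

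where

$$W(v)=(\hat N'N-N'\hat N)(v)=\sum_{a,a'}(a-a')\,\hat\pi_a\pi_{a'}\,e^{(a+a')v}.$$

The exponents $\pm2$ arise only when $a=a'$, so their coefficients in $W$ vanish. Lemma 7 therefore applies to $F$. We have $\max_j|F(v_j)|\le2e^2\|d\|_2$ and $W(0)=\hat m_{\beta,i}(y)-m_{\beta,i}(y)$. With $|h|=\ell/n$, this yields

$$|\hat m_{\beta,i}(y)-m_{\beta,i}(y)|\le8e^2\Big(\frac{12(q-1)^2}{\ell}\Big)^{4q-5}\|d\|_2.\tag{15}$$

In particular, recovery is exact when $\hat R_\beta=R_\beta$.

**Averaging.** The density of $y_\beta$ is $\rho=\varphi_\beta Z_\beta$, and $|\partial_i\log Z_\beta|\le1$. Put $y'=y+v_j\mathbf e_i$. Since $v_jy_i\le0$ and $|v_j|\le\ell$, we have $\|y'\|^2\le\|y\|^2+\ell^2$. Hence

$$\frac{\rho(y)}{\rho(y')}\le e^{\ell+\ell^2/(2\beta)}\le e^{3/2}.$$

The map $y\mapsto y'$ is a translation on each of two half-spaces. Changing variables on each gives

$$\mathbb E\,d_j^2\le2e^{3/2}\,\mathbb E(\hat R_\beta-R_\beta)^2.$$

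Squaring Eq. 15, taking expectations and summing over $i$ proves Eq. 8.

**Integrating over time.** By Eq. 5,

$$\mathcal E_T(\hat s)=\int_0^{\beta_T}\frac{(\dot\kappa_t/\kappa_t)^2}{\dot\beta_t}\,\mathbb E(\hat R_\beta-R_\beta)^2\,d\beta,\qquad\frac{(\dot\kappa_t/\kappa_t)^2}{\dot\beta_t}=\frac{(1+t^2)^2}{2t^3}\ge\frac1{2\ell^3},$$

where we used $t\le\ell$. For $\beta\ge\beta_*$ we have $\ell^{-(8q-13)}\le\beta_*^{1-\nu}$. Eq. 9 follows. ∎

**The factor $D$ is necessary.** Take $\beta=1$. Let $P$ be uniform on $\{\pm\mathbf 1\}$, and let $\tilde P(\pm\mathbf 1)\propto e^{\pm1}$. Put $u=\sum_iy_i$ and $\delta(u)=\tanh(u+1)-\tanh u$. Then

$$\|\tilde m-m\|^2=D\,\delta(u)^2,\qquad(\tilde R-R)^2=u^2\delta(u)^2.$$

The density of $u$ is proportional to $\cosh(u)e^{-u^2/(2D)}$, so the ratio of the two expectations has order $D$. Any estimator satisfying a bound of the form of Eq. 8 must return $\tilde m$ on input $\tilde R$. It therefore incurs this ratio under $P$.

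## C. Proofs of the Guarantees

### C.1 Proof of Theorem 2

**Part (a).** By Eq. 4,

$$\log Z_{\beta_*}(y_{\beta_*})=\int_0^{t_*}(s-s_0)(x_{t_*},t)\,dt.$$

Combining this with Eq. 14, we find that $\hat r(x_T)-r(x_T)$ is the conditional expectation, given $x_T$, of

$$\int_0^{t_*}(\hat s-s)(x_{t_*},t)\,dt+\int_{\beta_*}^{\beta_T}(\hat m-m)\cdot d\bar B-\frac12\int_{\beta_*}^{\beta_T}\|\hat m-m\|^2d\beta.$$

Let $\epsilon$ denote the left side of Eq. 9, so that $\epsilon\le C_qD^\nu\mathcal E_T$. By the Itô isometry, the last two terms have mean absolute value at most $\sqrt\epsilon+\epsilon/2$.

For the first term, take $t\le t_*$ and put $v_1=1-t_*^2\le v_2=1-t^2$. In one coordinate,

$$\int\frac{p_{t_*}(x_i\mid z_i)^2}{p_t(x_i\mid z_i)}dx_i=\frac{v_2}{\sqrt{v_1(2v_2-v_1)}}\exp\frac{(t_*-t)^2z_i^2}{2v_2-v_1}\le(1+\beta_*)^{1/2}e^{\beta_*}.$$

Joint convexity gives $\int p_{t_*}^2/p_t\le e^{3D\beta_*/2}<2$. Two applications of Cauchy–Schwarz then bound the mean absolute value of the first term by $\sqrt{2t_*\mathcal E_T}\le\sqrt{\mathcal E_T}$. Enlarging $C_q$ proves (a).

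**Part (b).** The drift $\hat m$ is bounded, so the sampler has a unique weak solution, given by Girsanov's theorem. Let $X$ be the random variable inside the expectation in Eq. 10. The bridge law is the same under Wiener measure and under the law of $(y_\beta)$. Therefore

$$\hat p_T(x)=\varphi_{1-T^2}(x)\,\mathbb E[e^X\mid x_T=x]\ge p_0(x)e^{\underline r(x)},$$

by Jensen's inequality. It follows that $\mathrm{KL}(p_T\|\hat p_T)\le\mathbb E[r-\underline r]$.

By Eq. 14, Eq. 9 and $\|m\|^2\le D$,

$$\mathbb E[r-\underline r]=\frac12\int_0^{\beta_T}\mathbb E\|\hat m-m\|^2d\beta\le\frac{D\beta_*}2+C_qD\beta_*^{1-\nu}\varepsilon.$$

If $\beta_*>\beta_T$, the first term alone suffices. Substituting $\beta_*=\varepsilon^{1/\nu}$ proves (b). ∎

**Monte Carlo evaluation.** First clip $\hat s-s_0$ to $[-U_t,U_t]$, which can only reduce $\mathcal E_T$. The bridge has drift $(y_{\beta_T}-y_\beta)/(\beta_T-\beta)$, which may replace $dy_\beta/d\beta$ inside the expectation in Eq. 10.

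Draw $\beta\in[0,\beta_T]$ with density proportional to $(\beta_T-\beta)^{-1/2}$, and draw the Gaussian vector $y_\beta$ from the bridge. For Eq. 11, draw $t$ uniformly in $[0,t_*]$ and $x_{t_*}$ from the bridge. By $\|\hat m\|^2\le D$ and Eq. 12, the resulting unbiased estimates have second moment $O(D^2(1+\beta_T)^2)$ on average over $x\sim p_T$. This gives the stated Monte Carlo error.

**Discretizing the sampler.** Use the grid $\beta_*+(j+\upsilon)\Delta$, $j\ge0$, with $\upsilon$ uniform on $[0,1]$. Freeze the drift between grid points, and set it to zero before the first.

The process $m_\beta(y_\beta)$ is a martingale with squared norm at most $D$. By orthogonality of its increments, freezing adds at most $D\Delta/2$ to the Girsanov bound. The delayed start adds at most $D\Delta/2$. Averaging over $\upsilon$ turns the sum of the errors at grid points into the integral in Eq. 9. Convexity of KL completes the argument.

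### C.2 Proof of Theorem 3

Let $T<1$. By the exact recovery statement of Theorem 1, applied to $\tilde P$, the network $\tilde s$ yields the denoiser $\tilde m$ of $\tilde P$. Put $J(\beta)=\mathbb E\|\tilde m_\beta-m_\beta\|^2$, with the expectation under $P$. Eq. 9 gives

$$\int_{1/(4D)}^{\beta_T}J(\beta)\,d\beta\le C_qD^\nu\mathcal E_T(\tilde s).$$

Let $\mathcal K(\beta)=\mathbb E\log(Z_\beta/\tilde Z_\beta)(y_\beta)$ be the KL divergence at level $\beta$. Itô's formula for $\tilde Z$, together with Eq. 14, gives

$$\mathcal K(\beta_T)=\mathcal K(\beta)+\frac12\int_\beta^{\beta_T}J.$$

For $\beta\le1/(3D)$, the Hessian of $-\log(\varphi_\beta\tilde Z_\beta)$ is $\beta^{-1}I-\widetilde{\mathrm{Cov}}(z\mid y)\succeq2D\,I$. By Bakry & Émery (1985), if a density $\tilde\rho$ satisfies $-\nabla^2\log\tilde\rho\succeq aI$, then $\mathrm{KL}(\rho\|\tilde\rho)\le\frac1{2a}\mathbb E_\rho\|\nabla\log(\rho/\tilde\rho)\|^2$. Thus $\mathcal K(\beta)\le J(\beta)/(4D)$.

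Now average over $\beta\in[1/(4D),1/(3D)]$, which is allowed because $\beta_T\ge1/3$. We obtain

$$\mathcal K(\beta_T)\le\frac72\int_{1/(4D)}^{\beta_T}J,$$

and the claim follows. The case $T=1$ follows from the lower semicontinuity of KL under weak convergence. ∎

### C.3 Proof of Corollary 4

Since $\mathbb E[f-s\mid x,t]=0$, the matrices in the sandwich are, up to factors that cancel,

$$H=\mathbb E[\nabla_\theta s\,\nabla_\theta s^\top],\qquad G=\mathbb E[\mathrm{Var}(f\mid x,t)\,\nabla_\theta s\,\nabla_\theta s^\top].$$

Fix a direction $u$ and let $g(z)=u\cdot\nabla_\theta\log P_{\theta^*}(z)$. Then $u^\top\mathcal Iu=\mathbb Eg^2$ and $u\cdot\nabla_\theta s=\mathrm{Cov}(g,f\mid x,t)$.

**Lower bound on $H$.** Apply Theorem 3 to $\tilde P=(1+\epsilon g)P_{\theta^*}$, for which

$$\tilde s-s=\frac{\epsilon\,\mathrm{Cov}(g,f\mid x,t)}{1+\epsilon\,\mathbb E[g\mid x,t]}.$$

Dividing by $\epsilon^2$ and letting $\epsilon\to0$ gives $\mathbb E\big[\mathbb E[g\mid x_T]^2\big]\le C_qD^\nu\,u^\top Hu$.

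We have $\max g^2\le e^A\mathbb Eg^2$. By Eq. 13 and the choice of $\beta_T$,

$$\mathbb E\,\mathrm{Var}(g\mid x_T)\le\mathbb E(g(z)-g(\hat z))^2\le4e^A\,\mathbb Eg^2\,\Pr(\hat z\ne z)\le\tfrac12\mathbb Eg^2.$$

Hence $\mathcal I\preceq K_1H$ with $K_1=C_qD^\nu$.

**Upper bound on $G$.** By Cauchy–Schwarz and Eq. 12,

$$u^\top Gu\le\mathbb E[U_t^4\,g(z)^2]\le K_2\,u^\top\mathcal Iu,\qquad K_2=C(1+\beta_T)^8D^4.$$

Combining the two bounds,

$$H^{-1}GH^{-1}\preceq K_1K_2H^{-1}\preceq K_1^2K_2\,\mathcal I^{-1}.$$

Finally, $A\ge D\log2$ implies $1+\beta_T\le C_qA$, and $2\nu+4=8q-7$. ∎

### C.4 Proof of Corollary 5

The Bayes classifier $c$ satisfies $4c-2=2\tanh(u/2)$, where $u=\int_t^{t+h}s(x,\tau)\,d\tau$. By Pinsker's inequality,

$$\int_0^T\mathbb E_{p_t}(\hat c-c)^2\,dt\le\mathcal C.$$

Let $M(x)=C(\|x\|^2+D)/(1-T)^2$. At times up to $(1+T)/2$, we have $|s|\le M$ and

$$|\partial_ts|=\big|\mathbb E[\partial_tf\mid x]+\mathrm{Var}(f\mid x)\big|\le M^2.$$

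Since $|2\tanh(u/2)-u|\le u^2$, it follows that $|(4c-2)/h-s|\le2hM^2$. The claim follows from $(a+b)^2\le2a^2+2b^2$ and $\mathbb E_{p_t}M^4\le CD^4(1-T)^{-8}$. ∎

## D. Proof of Theorem 6

We build a patch of coordinates that carries one hidden bit. Over a long range of times, the posterior mean of this bit is almost a fixed function of $x$, so the time score barely registers it. Taking parities hides the bit before that range, and repetition makes it certain afterwards. This amplification follows the polarization idea of Sahai & Vadhan (2003). We place the patch on the alphabet by moment matching, a standard device for Gaussian mixtures (see Wu & Yang, 2020).

### D.1 Matching Gaussian Moments on the Alphabet

**Lemma 8.** *There is an absolute $c_0>0$ such that the following holds for integers $2\le k\le c_0q$. Put $\tau=1/(4\sqrt k)$. There are $\mu_0>0$ and distributions $\pi^\mu$ on $\mathcal A_q$, continuous in $\mu\in[-\mu_0,\mu_0]$, whose first $k$ moments are those of $\mathcal N(\mu,\tau^2)$.*

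*Proof.* We use two classical inequalities for polynomials $g$ of degree at most $k$, with norms taken under $\mathcal N(0,1)$:

- $\|g'\|_1\le C\sqrt k\,\|g\|_1$ (Freud, 1977).
- $\|g\|_4\le3^{k/2}\|g\|_2$ (Nelson, 1973). By Hölder's inequality, this implies $\|g\|_2\le3^k\|g\|_1$.

We claim that the moment vector of $\mathcal N(0,\tau^2)$ lies in the interior of the convex hull of $\{(a,\dots,a^k):a\in\mathcal A_q\}$.

Suppose not, and rescale by $L=1/\tau=4\sqrt k$. A separating hyperplane gives a polynomial $g$ of degree at most $k$ that is nonnegative at $q$ equally spaced points from $-L$ to $L$, with $\int g\varphi_1\le0$ and $\|g\|_1=1$. Its negative part then satisfies $\int g_-\varphi_1\ge1/2$.

By Cauchy–Schwarz, the region outside $[-L,L]$ contributes at most $3^ke^{-L^2/4}<1/4$ to this integral. On each grid cell, $g\varphi_1$ is nonnegative at the endpoints. So $g_-\varphi_1$ is at most the integral of $|(g\varphi_1)'|$ over that cell. Consequently,

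$$\int_{-L}^Lg_-\varphi_1\le\frac{2L}{q-1}\big(\|g'\|_1+L\big)\le\frac{Ck}{q-1}\le\frac14$$

when $c_0$ is small. This contradiction proves the claim.

An interior point is a convex combination of all $q$ points with positive weights. The linear map from weights to moments of orders $0,\dots,k$ is onto, because $q>k$. Applying a right inverse to the small change in moments caused by $\mu$ gives $\pi^\mu$. ∎

Fix $k=\lfloor c_0q\rfloor$, and choose $q_0$ so that $k\ge400$ whenever $q\ge q_0$.

### D.2 One Patch

A patch has $M$ coordinates. Draw $\mu$ uniformly in $[-\mu_0,\mu_0]$, and draw $z_1,\dots,z_M$ independently from $\pi^\mu$. Put

$$w=\mu\sqrt{M/(1-\tau^2)},\qquad S=\mu_0\sqrt{M/(1-\tau^2)},$$

so that $w$ is uniform on $[-S,S]$.

The hidden bit is $\sigma=\operatorname{sign}(w+\xi')$, where $\xi'$ is an independent standard Gaussian. It is uniform on $\{\pm1\}$. Its conditional mean is $\mathbb E[\sigma\mid w]=\psi(w)$, where $\psi=2\Phi-1$ and $\Phi$ is the standard normal distribution function. Define

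$$\phi_t(x)=\mathbb E[\sigma\mid x_t=x],\qquad v(x)=\frac1{\sqrt M}\sum_jx_j,\qquad t_0=\frac{\log M}{\mu_0\sqrt M},\qquad t_1=M^{-1/4}.$$

**Lemma 9 (Three regimes).** *For $M$ large enough depending on $q$:*

1. *For $t\le t_0$, we have $\mathbb E|\phi_t|\le1-c/\log M$ and $\mathbb E|\partial_t\phi_t|\le CM$.*
2. *For $t_0\le t\le t_1$, we have $\mathbb E|\partial_t\phi_t|\le C_qM^{3/2-k/8}$.*
3. *For $t_1\le t\le1$, we have $\Pr(\operatorname{sign}v(x_t)\ne\sigma)\le C_qM^{-1/4}$.*

*Proof.* In this proof, $p_t$ is the law of the noisy patch and $K_t(x\mid w)$ is its conditional density. We begin with item 2. Define

$$\Delta_t(x)=p_t(x)\big(\phi_t(x)-\psi(v(x))\big)=\frac1{2S}\int_{-S}^S\big(\psi(w)-\psi(v(x))\big)K_t(x\mid w)\,dw.$$

Let $K^G_t$ and $\Delta_t^G$ be the same quantities with $\pi^\mu$ replaced by $\mathcal N(\mu,\tau^2)$. Note that $K_t^G$ is defined for all real $w$.

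*Replacing the alphabet by Gaussians.* On the one-dimensional kernel $\varphi_{1-t^2}(x-tz)$, the derivative $\partial_t$ acts as $-t\partial_x^2-z\partial_x$. So for $t\le1/2$, its $j$-th time derivative has $L^1(dx)$ norm at most $C_j(1+|z|)^j$. At $t=0$, that derivative is a polynomial in $z$ of degree at most $j$.

By Lemma 8 and Taylor's theorem, the two one-coordinate densities differ by at most $C_qt^{k+1}$ in $L^1$. Their time derivatives differ by at most $C_qt^k$. Telescoping over the $M$ coordinates gives

$$\|\Delta_t-\Delta_t^G\|_1+\|\partial_t\Delta_t-\partial_t\Delta_t^G\|_1\le C_qM^2t^k.\tag{16}$$

*An exact cancellation.* Put $u=t\sqrt{1-\tau^2}$. Under $K_t^G(\cdot\mid w)$ we have $v\sim\mathcal N(uw,1-u^2)$. As a function of $w\in\mathbb R$, the kernel $K_t^G(x\mid w)$ is proportional to the density of $\mathcal N(v/u,(1-u^2)/u^2)$.

Adding $\xi'$ to a variable with this law gives $\mathcal N(v/u,1/u^2)$. The sign of the sum has mean $\psi(v)$, for every $u$. Therefore

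$$\int_{\mathbb R}\big(\psi(w)-\psi(v)\big)K_t^G(x\mid w)\,dw=0,\qquad\text{so}\qquad\Delta_t^G=-\frac1{2S}\int_{|w|>S}\big(\psi(w)-\psi(v)\big)K_t^G\,dw.$$

For $w>0$, we have $1-\psi(w)\le e^{-w^2/2}$ and

$$\mathbb E[1-\psi(v)\mid w]=2\Phi\big(-uw/\sqrt{2-u^2}\big)\le e^{-u^2w^2/4}.$$

By symmetry, $\mathbb E[(\psi(w)-\psi(v))^2\mid w]\le4e^{-u^2w^2/4}$ for all $w$. For $t\le1/2$, the Fisher information of $K_t^G(\cdot\mid w)$ with respect to $t$ is at most $C(M+w^2)$. Whenever $uS\ge1$, Cauchy–Schwarz now gives

$$\|\Delta_t^G\|_1+\|\partial_t\Delta_t^G\|_1\le\frac CS\int_S^\infty(\sqrt M+w)\,e^{-u^2w^2/8}dw\le C_q\sqrt M\,e^{-(uS)^2/8}.\tag{17}$$

*Item 2.* For $t\in[t_0,t_1]$ we have $uS=t\mu_0\sqrt M\ge\log M$. Eqs. 16 and 17 yield

$$\|\Delta_t\|_1+\|\partial_t\Delta_t\|_1\le\epsilon:=C_qM^{2-k/4}.$$

The function $\psi(v(x))$ does not depend on $t$. Hence

$$p_t\,\partial_t\phi_t=\partial_t\Delta_t-\big(\phi_t-\psi(v)\big)\,\partial_tp_t.$$

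We have $\mathbb E(\phi_t-\psi(v))^2\le2\epsilon$ and $\mathbb E(\partial_t\log p_t)^2\le\mathbb Ef^2\le CM$. Thus $\mathbb E|\partial_t\phi_t|\le\epsilon+C\sqrt{M\epsilon}$, which proves item 2.

*Item 1.* Under the actual patch law, given $\mu$, the variable $v(x_t)$ has mean $t\mu\sqrt M$ and variance at most $1$. At $t=t_0$, this mean lies in $[-1,1]$ with probability $1/\log M$. In that case $|v|\le3$ with probability at least $3/4$, by Chebyshev's inequality. Therefore

$$\mathbb E|\phi_{t_0}|\le\mathbb E|\psi(v)|+\epsilon\le1-c/\log M.$$

For $t\le t_0$, the observation $x_t$ can be generated from $x_{t_0}$ by rescaling and adding noise. Jensen's inequality gives $\mathbb E|\phi_t|\le\mathbb E|\phi_{t_0}|$. The derivative bound follows from $\partial_t\phi_t=\mathrm{Cov}(\sigma,f\mid x)$ and Eq. 12.

*Item 3.* Compare both $\operatorname{sign}v$ and $\sigma$ with $\operatorname{sign}\mu$. By Chebyshev's inequality, the error probability is at most

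$$\mathbb E\min\Big(1,\frac1{t^2\mu^2M}\Big)+\mathbb E\min\Big(1,\frac1{w^2}\Big)\le\frac4{t\mu_0\sqrt M}\le C_qM^{-1/4}.\qquad∎$$

### D.3 Amplification

Take $\Lambda=2k+1$ blocks, each made of $J=\lceil\log^3M\rceil$ patches. Let $M$ be the largest integer with $\Lambda JM\le D$, and set any remaining coordinates to $1$. For large $D$, we have $\sqrt D\le M\le D$.

Let $P^\circ$ be the law under which all patches are independent. For $\omega\in\{\pm1\}$, let $P^\omega$ be this law conditioned on the hidden bits in every block having product $\omega$. The conditioning event has probability $2^{-\Lambda}$, and so

$$p_t^\omega=p_t^\circ\,G_\omega,\qquad G_\omega=\prod_{b=1}^\Lambda\Big(1+\omega\prod_{j=1}^J\phi_t(x^{b,j})\Big),$$

where $x^{b,j}$ is patch $j$ of block $b$. Define

$$P=\tfrac34P^++\tfrac14P^-,\qquad\tilde P=\tfrac14P^++\tfrac34P^-.$$

These satisfy $P/3\le\tilde P\le3P$.

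From now on, expectations refer to a uniform label $\omega$, so that $x_t$ has density $\bar p_t=(p_t^++p_t^-)/2$. Let

$$\Omega_t=\mathbb E[\omega\mid x_t=x]=\frac{G_+-G_-}{G_++G_-}.$$

Then $p_t=\bar p_t(1+\Omega_t/2)$ and $\tilde p_t=\bar p_t(1-\Omega_t/2)$. It follows that $s-\tilde s=\partial_t\Omega_t/(1-\Omega_t^2/4)$, and hence

$$\mathcal E_1(\tilde s)\le3\int_0^1\mathbb E(\partial_t\Omega_t)^2\,dt.\tag{18}$$

**Times $t\le t_1$.** The quotient rule gives $\bar p_t|\partial_t\Omega_t|\le p_t^\circ\max_\omega|\partial_tG_\omega|$. By independence of the patches under $P^\circ$,

$$\mathbb E|\partial_t\Omega_t|\le2^\Lambda\Lambda J\;\mathbb E|\partial_t\phi_t|\;\big(\mathbb E|\phi_t|\big)^{J-1},$$

where the expectations on the right concern a single patch.

For $t\le t_0$, the last factor is at most $e^{-c\log^2M}$, by item 1 of Lemma 9. For $t_0\le t\le t_1$, we use item 2. In both cases, $\mathbb E|\partial_t\Omega_t|\le C_qM^{2-k/8}$.

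Also, $|\partial_t\Omega_t|=|\mathrm{Cov}(\omega,f\mid x)|\le U_t$. By Cauchy–Schwarz and Eq. 12,

$$\mathbb E(\partial_t\Omega_t)^2\le\big(\mathbb E|\partial_t\Omega_t|\big)^{1/2}\big(\mathbb EU_t^3\big)^{1/2}\le C_qD^3M^{-k/16}.$$

**Times $t\ge t_1$.** Decode each hidden bit by $\operatorname{sign}v$, multiply within each block, and take a majority over blocks. This recovers $\omega$ unless at least $k+1$ blocks contain a wrongly decoded bit.

By item 3 of Lemma 9, that event has probability at most $2^\Lambda(C_qJM^{-1/4})^{k+1}$ under $P^\circ$. Conditioning multiplies this by at most $2^\Lambda$. So for large $M$, the decoding error is at most $M^{-k/8}$ under each $P^\omega$.

In particular, for $T\in[1/2,1]$,

$$\mathrm{TV}(p_T,\tilde p_T)=\tfrac12\mathrm{TV}(p_T^+,p_T^-)\ge\tfrac12\big(1-2M^{-k/8}\big)\ge\tfrac14.$$

The decoder also shows that $\mathbb E\,\mathrm{Var}(\omega\mid x_t)\le4M^{-k/8}$. If $\beta_t\le D$, then Eq. 12 gives

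$$\mathbb E(\partial_t\Omega_t)^2\le\mathbb E\big[U_t^2\,\mathrm{Var}(\omega\mid x_t)\big]\le CD^6M^{-k/16}.$$

If $\beta_t>D$, we use instead

$$(\partial_t\Omega_t)^2\le\mathrm{Var}(f\mid x)\le4U_t^2\,\Pr(z\ne\hat z\mid x).$$

By Eqs. 12 and 13, the expectation of the right side is at most $CD^{5/2}(1+\beta_t)^4e^{-\beta_t/(4(q-1)^2)}$. This is exponentially small in $D$, uniformly over $\beta_t>D$.

**Conclusion.** Substituting these bounds into Eq. 18 and using $M\ge\sqrt D$, we get

$$\mathcal E_1(\tilde s)\le C_qD^{6-k/32}\le D^{-k/64}$$

for large $D$, since $k\ge400$. As $k\ge c_0q/2$, this proves the first claim with $c=c_0/128$.

The network $\tilde s$ has excess loss at most $D^{-cq}$ under both $P$ and $\tilde P$. Let $\hat r$ be any estimate computed from it, and let $\tilde r=\log(\tilde p_T/p_0)$. Then

$$\mathbb E_{p_T}|\hat r-r|+\mathbb E_{\tilde p_T}|\hat r-\tilde r|\ge\int\min(p_T,\tilde p_T)\Big|\log\frac{p_T}{\tilde p_T}\Big|\ge\frac13\int|p_T-\tilde p_T|\ge\frac16.$$

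The same holds after averaging over any randomness in the procedure. One of the two errors is therefore at least $1/12$. ∎
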